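# Typical efficient frontiers fit a quasiconvex problem in 2m − 3 variables and no fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables a continuous quasiconvex problem needs in order to have a prescribed subset of $\mathbb R^m$, $m\ge3$, among its minimal points for the Pareto order. For finite antichains $m-1$ variables are enough. For the frontier of a Baire-typical continuous problem on a compact metric space without isolated points, we prove that the answer is exactly $2m-3$. The quasiconvex problem can be chosen well-posed at each prescribed point. We also show that a complete Pareto surface with bounded trade-offs is the whole frontier of a globally well-posed quasiconvex problem. For a fixed trade-off bound, the number of variables is linear in $m$, and some of these surfaces need at least $2m-3$.

**Keywords:** well-posedness, vector optimization problems, quasiconvexity, efficient frontier, topological dimension.

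## 1 Introduction

Well-posedness of a vector optimization problem depends on the geometry of its efficient frontier. Miglierina, Molho and Rocca [10] study the restrictions that well-posedness places on this set. They also prove that a continuous quasiconvex problem in finitely many variables is globally well-posed when its frontier and the preimages of its minimal points are compact. This suggests a converse question. Given the frontier of a well-posed problem, can its points be the minimal points of a well-posed quasiconvex problem, and how many variables does this take?

The closest results that we know concern attainable sets of markets. Billera and Bixby [3] treat concave utilities. For quasiconcave utilities, Weber realizes finite unions of orthants [13] and compactly generated sets that become convex after a rescaling of the axes [14]. Billera and Weber [4] bound the number of commodities needed for a dense family of attainable sets. Kannai and Mantel [9] show that convex preferences can also produce sets that no rescaling makes convex.

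In our setting, finite antichains and convexifiable frontiers need at most $m-1$ variables. This is the number that one would expect from the dimension of a Pareto surface. Our main result, Theorem 5.1, shows that the frontier of a typical continuous problem needs exactly $2m-3$, although it is totally disconnected.

In Section 3 we construct quasiconvex problems whose frontier contains a given set. We use $2m-3$ variables for compact antichains that split into small, coordinatewise separated pieces. We use a number linear in $m$ for compact sets with a fixed bound on the trade-offs.

Section 4 contains the lower bound. Near a suitable point, $m-1$ variables are taken up by the normals to the level sets. If at most $m-3$ variables remain, some two-dimensional part of a limiting frontier must be supported by an additive function $\sum_i\theta_i(y_i)$. We construct a surface for which this is impossible. In Section 5 we combine the two bounds.

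## 2 Problem setting and notation

Throughout, $m\ge3$ and $\mathbb R^m$ is ordered by $K=\mathbb R^m_+$. We write $y<z$ when $z-y\in\operatorname{int}K$. We use the maximum norm $\|\cdot\|$, the unit vectors $e_i$, and the notation
$$\mathbf 1=(1,\dots,1),\qquad H=\Big\{u\in\mathbb R^m:\sum_i u_i=0\Big\}.$$
The closed unit ball of $H$ is $B_H$. An *antichain* is a set in which no two distinct points are comparable. A *continuum* is a compact connected set with more than one point.

For continuous $f:S\to\mathbb R^m$, we denote by $\operatorname{Min}(S,f)$ the set of minimal points of $f(S)$, and we call it the *frontier* of the problem $(S,f)$. The problem is *quasiconvex* when $S$ is convex and every $f_i$ is quasiconvex. For our cone, this is the $K$-quasiconvexity of [10].

The problem is *DH-well-posed* at an efficient point $\bar x$ when, for every $k\in K$, the diameter of $\{x\in S:f(x)\le f(\bar x)+\alpha k\}$ tends to zero as $\alpha\downarrow0$ [5]. It is *B-well-posed* when its frontier is nonempty and the map
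$$K\ni k\mapsto\{x\in S:f(x)\in\operatorname{Min}(S,f)+k-K\}$$
is upper semicontinuous at $0$ [2]. If $S$ and $\operatorname{Min}(S,f)$ are nonempty and compact, this map has compact graph on bounded closed sets, so the problem is B-well-posed (compare [10, Propositions 3.15 and 6.7]).

**Definition 2.1** For an antichain $A\subseteq\mathbb R^m$, let $\kappa(A)$ be the least $n$ for which there is a continuous quasiconvex problem $(S,f)$ with $S\subseteq\mathbb R^n$ and $A\subseteq\operatorname{Min}(S,f)$. If there is none, $\kappa(A)=\infty$.

**Remark 2.2** Let $U=U+K$ be a nonempty, closed, convex, proper subset of $\mathbb R^m$. The function $\varphi(u)=\min\{a:u+a\mathbf 1\in U\}$ is finite and convex on $H$. The convex problem $f(u)=u+\varphi(u)\mathbf 1$ has the same minimal points as $U$. Increasing homeomorphisms of the axes preserve quasiconvexity, so $\kappa\le m-1$ for every frontier that is convexifiable in the sense of [14].

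We use two results of dimension theory for compact metric spaces [7, Theorems VI 7 and VI 8].

- **(D1)** If all fibres of a continuous map $X\to Y$ have dimension at most $d$, then $\dim X\le\dim Y+d$.
- **(D2)** A space of finite dimension $n\ge2$ contains an $n$-dimensional *Cantor manifold*: a compact set that cannot be disconnected by removing a subset of dimension at most $n-2$.

Such a Cantor manifold is connected. The boundary of each of its nonempty, non-dense open subsets has positive dimension, and hence contains a continuum.

## 3 Construction of well-posed quasiconvex problems

### 3.1 From affine functionals to objective functions

We first reduce the construction to a system of inequalities. The functionals below play the role of Lindahl prices [6], and recovering objectives from them is in the spirit of Afriat's theorem [1].

**Lemma 3.1** *Let $A$ be a compact antichain and let $x:A\to\mathbb R^n$ be continuous. Let $\phi^t:\mathbb R^n\to H$, $t\in A$, be affine maps with a common Lipschitz constant and with $\phi^t(x(t))=0$. Suppose that for every $\delta>0$ there is $\alpha>0$ such that, for all $s,t\in A$ and $i<m$,*

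*(a) $\phi_i^t(x(s))\le-\alpha$ if $s_i\le t_i-\delta$;*

*(b) $\phi_i^t(x(s))\le\delta$ if $s_i\le t_i+\alpha$;*

*(c) $\phi_m^t(x(s))\le-\alpha$ if $s_m\le t_m+\alpha$ and $\|s-t\|\ge\delta$.*

*Then there is a continuous $f:\mathbb R^n\to\mathbb R^m$ with quasiconvex components such that*
$$f(x(t))=t,\qquad \{z:f(z)\le t\}=\{x(t)\}\qquad(t\in A).$$
*In particular, for $S=\operatorname{conv}x(A)$ we have $A\subseteq\operatorname{Min}(S,f)$, and $(S,f)$ is DH-well-posed at every $x(t)$.*

**Proof.** We may take $\alpha=\alpha(\delta)$ nondecreasing. By uniform continuity of $x$, the nondecreasing function
$$\beta(d)=\inf\big(\{1\}\cup\{\alpha(\|s-t\|)/2:\|x(s)-x(t)\|\ge d\}\big)$$
is positive for $d>0$. Put $\psi(d)=(1+\operatorname{diam}x(A))^{-1}\int_0^d\beta$. Then $\psi$ is convex, increasing and Lipschitz, and
$$\psi(\|x(s)-x(t)\|)\le\alpha(\|s-t\|)/2\qquad(s\ne t).$$

Define
$$g_i^t=\phi_i^t\quad(i<m),\qquad g_m^t=\phi_m^t+\psi(\|\cdot-x(t)\|).$$
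These functions are convex and equi-Lipschitz. After decreasing $\alpha$, they satisfy (a) and (b) for all $i\le m$. For $i=m$, this follows from (c) when $s$ and $t$ are far apart, and from continuity of $x$ when they are close.

Fix $i$, and let $r_0=\min_{s\in A}s_i$. Set $\Omega(d)=0$ for $d\le0$ and
$$\Omega(d)=d+\sup\{g_i^t(x(s)):s_i\le t_i+d\}\qquad(d>0).$$
Then $\Omega$ is nondecreasing, $\Omega(d)\ge d$, and $\Omega(0+)=0$ by (b). For $r\ge r_0$, consider the compact convex sets
$$P(r)=\operatorname{conv}\{x(s):s_i\le r\},$$
$$L(r)=\Big\{z:\|z\|\le\max_A\|x\|+r-r_0,\quad g_i^t(z)\le\Omega(r-t_i)\ \text{ for all }t\in A\Big\}.$$
Both families increase with $r$, and $P(r)\subseteq L(r)$.

Moreover, $P(r)\subseteq\operatorname{int}L(r')$ for $r<r'$. Indeed, on $P(r)$ the constraints defining $L(r')$ hold with a uniform margin. This follows from (a) when $t_i\ge(r+r')/2$, and from the term $d$ in $\Omega(d)$ otherwise.

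Choose a strictly increasing $a:[r_0,\infty)\to[1/2,1)$ and put
$$C(r)=(1-a(r))P(r)+a(r)L(r).$$
Then $P(r)\subseteq C(r)\subseteq L(r)$. For $r<r'$ we have
$$C(r')\supseteq(1-a(r'))P(r)+(a(r')-a(r))L(r')+a(r)L(r),$$
so $C(r)\subseteq\operatorname{int}C(r')$. The sets $C(r)$ exhaust $\mathbb R^n$. Hence
$$f_i(z)=\inf\{r\ge r_0:z\in C(r)\}$$
is continuous and quasiconvex, and $f_i(x(t))\le t_i$.

If $f(z)\le t$, then $g_i^t(z)\le\Omega(0+)=0$ for every $i$. Adding these inequalities gives $\psi(\|z-x(t)\|)\le0$, so $z=x(t)$.

If $f_i(x(t))<t_i$, then $x(t)\in C(r)$ for some $r<t_i$. But $g_i^t$ is negative on $P(r)$ and nonpositive on $L(r)$, so it is negative on $C(r)$. This contradicts $g_i^t(x(t))=0$. Thus $f(x(t))=t$. DH-well-posedness follows from compactness of $S$. ■

**Example 3.2** Let $A$ be a finite antichain. For $i<m$, let $x_i(t)=m^j$, where $t_i$ is the $j$-th smallest value of the $i$-th coordinate on $A$. Put
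$$\phi_i^t(z)=z_i/x_i(t)-1\quad(i<m),\qquad \phi_m^t=-\sum_{i<m}\phi_i^t.$$
If $s\ne t$ and $s_m\le t_m$, then $s_i>t_i$ for some $i<m$. The corresponding term $\phi_i^t(x(s))$ is at least $m-1$, while the other $m-2$ terms exceed $-1$. Thus Lemma 3.1 applies, and $\kappa(A)\le m-1$. This is a rescaling of the kind studied in [14].

### 3.2 Split frontiers

With $m-2$ additional variables, the construction of Example 3.2 can be carried out using functionals arbitrarily close to a prescribed one. This allows us to iterate it.

For compact sets $P,Q$, write $Q<_iP$ when $\max_Q t_i<\min_P t_i$.

**Definition 3.3** A compact antichain is *split* if, for every $\delta>0$, it has a finite partition into compact pieces of diameter less than $\delta$ with the following property. For any two distinct pieces $P,Q$ and any $i$, either $P<_iQ$ or $Q<_iP$.

**Theorem 3.4** *A split compact antichain $A$ satisfies the hypotheses of Lemma 3.1 with $n=2m-3$. In particular, $\kappa(A)\le2m-3$.*

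**Proof.** Choose partitions $\mathcal P_0=\{A\},\mathcal P_1,\dots$ as in Definition 3.3, each refining the previous one, with mesh tending to zero. To every $P\in\mathcal P_l$ we attach a point $x_P\in\mathbb R^{2m-3}$ and an affine surjection $\phi^P:\mathbb R^{2m-3}\to H$ such that
$$\phi^P(x_P)=0,\qquad \phi_i^P(x_Q)<0\quad\text{if }Q\in\mathcal P_l,\ Q<_iP.\tag{1}$$
At level $0$, any surjection and any of its zeros will do.

Given $P\in\mathcal P_l$, choose affine coordinates $(u,\zeta)\in\mathbb R^{m-1}\times\mathbb R^{m-2}$ with origin $x_P$ and with $\phi_i^P=u_i$ for $i<m$. For a piece $Q\in\mathcal P_{l+1}$ contained in $P$, put $Y_i(Q)=m^j$, where $j$ is its rank for $<_i$ among these pieces. Define $x_Q$ by
$$u_i=0,\quad \zeta_i=\epsilon Y_i(Q)\quad(i\le m-2),\qquad u_{m-1}=\epsilon^2Y_{m-1}(Q).$$
Define the surjection $\phi^Q$ by
$$\phi_i^Q=u_i+\epsilon\,\frac{Y_{m-1}(Q)}{Y_i(Q)}\big(\zeta_i-\epsilon Y_i(Q)\big)\qquad(i\le m-2),$$
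$$\phi_{m-1}^Q=u_{m-1}-\epsilon^2Y_{m-1}(Q),\qquad \phi_m^Q=-\sum_{i<m}\phi_i^Q.$$
For $Q,Q'\subseteq P$ and $i<m$, this gives
$$\phi_i^Q(x_{Q'})=\epsilon^2Y_{m-1}(Q)\Big(\frac{Y_i(Q')}{Y_i(Q)}-1\Big).$$
As in Example 3.2, condition (1) holds among the new pieces of $P$.

As $\epsilon\to0$, the pair $(x_Q,\phi^Q)$ tends to $(x_P,\phi^P)$. After completing level $l$, fix compact neighbourhoods of its pairs, of diameter at most $2^{-l}$, on which the strict inequalities in (1) persist. At each later step, take $\epsilon$ so small that every new pair lies in the interiors of the neighbourhoods of all its ancestors. Then (1) also holds for pieces with different parents.

Along the pieces containing $t\in A$, the pairs converge to a pair $(x(t),\phi^t)$. This pair depends continuously on $t$, and $\phi^t(x(t))=0$. Distinct points eventually lie in distinct pieces, so
$$\phi_i^t(x(s))<0\qquad\text{whenever }s\ne t,\ s_i\le t_i.$$
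By compactness, (c) holds with any index in place of $m$. This gives (a), and together with continuity it gives (b). ■

### 3.3 Frontiers with bounded trade-offs

We now turn to a class that includes connected surfaces. We say that $A$ has *trade-offs bounded by* $R\ge1$ when
$$\sum_i(t_i-s_i)_+\le R\sum_i(s_i-t_i)_+\qquad(s,t\in A).$$
We call $A$ *complete* when $A\subseteq-K$ and $A$ meets every ray of $-K$ issuing from the origin.

We use Kahane's approximate helices [8] (see also [12]). For every $\epsilon>0$, there is a curve $\chi:[0,1]\to\mathbb R^d$, with $d=d(\epsilon)$, such that $\|\chi(a)-\chi(b)\|_2^2/|a-b|$ lies in $[1-\epsilon,1+\epsilon]$ for all $a\ne b$.

**Theorem 3.5** *For every $R\ge1$ there is an integer $N(R)$, independent of $m$, such that every compact set $A$ with trade-offs bounded by $R$ satisfies $\kappa(A)\le N(R)(m-1)$. If $A$ is also complete, it is the whole frontier of a B-well-posed quasiconvex problem in this many variables. That problem is DH-well-posed at all its efficient points.*

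**Proof.** Let $\epsilon=1/(4R)$. After rescaling, we have a curve $\chi$ in $\mathbb R^d$, defined on an interval containing all coordinates of points of $A$, with $d$ depending only on $R$ and
$$(1-2\epsilon)|a-b|\le\|\chi(a)-\chi(b)\|_2^2\le(1-\epsilon)|a-b|.$$
Put
$$x(s)=\big(s_i+\|\chi(s_i)\|_2^2,\ \chi(s_i)\big)_{i<m}\in\mathbb R^{(d+1)(m-1)}.$$
Expanding the square shows that there are equi-Lipschitz affine functions with
$$\phi_i^t(x(s))=s_i-t_i+\|\chi(s_i)-\chi(t_i)\|_2^2\qquad(i<m).$$
Conditions (a) and (b) of Lemma 3.1 are immediate.

Let $\phi_m^t=-\sum_{i<m}\phi_i^t$ and $\sigma=s-t$. Since $\phi_i^t(x(s))\ge(\sigma_i)_+-2\epsilon(\sigma_i)_-$, the trade-off bound gives
$$\phi_m^t(x(s))\le(\sigma_m)_+-\frac12\sum_{i\le m}(\sigma_i)_+\le(\sigma_m)_+-\frac{\|\sigma\|}{2(1+R)}.$$
This proves (c), so we may take $N(R)=d+1$.

Suppose that $A$ is complete, and let $(S,f)$ be given by Lemma 3.1. Quasiconvexity gives $f(S)\subseteq-K$. Each $y\in f(S)$ therefore lies on a ray through some $t\in A$, and is comparable with $t$. Since $t$ is minimal, $y\ge t$. Hence $\operatorname{Min}(S,f)=A$, which is compact. ■

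## 4 A lower bound for the number of variables

Let $\lambda=1/(4m)$. Let $\mathcal L$ be the set of $\lambda$-Lipschitz functions on $H$, with the topology of locally uniform convergence. It is completely metrizable. For $y\in\mathbb R^m$ and $h\in\mathcal L$, put
$$\bar y=\frac1m\sum_iy_i,\qquad \pi y=y-\bar y\mathbf 1,\qquad \Phi_h(y)=\bar y-h(\pi y).$$
Then $\Phi_h(y+a\mathbf 1)=\Phi_h(y)+a$, and
$$\frac{\|v\|}{2m}\le\Phi_h(y+v)-\Phi_h(y)\le2\|v\|\qquad(v\in K).\tag{2}$$
The graph $G_h=\{\Phi_h=0\}$ is therefore an antichain. On it, $\|s-t\|\le2\|\pi s-\pi t\|$. We write $G_h^r=G_h\cap\pi^{-1}(rB_H)$.

### 4.1 A surface with little additive contact

An *additive set* is a set of the form
$$W=\Big\{y:\sum_i\theta_i(y_i)>0\Big\},$$
where the functions $\theta_i:\mathbb R\to[-\infty,\infty)$ are nondecreasing.

**Lemma 4.1** *There is $h\in\mathcal L$ with the following property. If $W$ is an additive set on which $\Phi_h\ge0$, then for every $i$ and almost every $r$, the set $\overline W\cap G_h^1\cap\{y_i=r\}$ contains no continuum.*

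**Proof.** For $j\ge1$, let $\mathcal B_j$ consist of the functions $g\in\mathcal L$ for which there are an additive set $W\subseteq\{\Phi_g\ge0\}$ and an index $i$ such that $\overline W\cap G_g^1\cap\{y_i=r\}$ contains a continuum of diameter at least $1/j$ for a set of $r$ of outer measure greater than $1/j$. By Baire's theorem, it suffices to show that each $\mathcal B_j$ is nowhere dense.

Fix $h\in\mathcal L$ with Lipschitz constant at most $\lambda-\gamma$ for some $\gamma\in(0,\lambda)$. Such functions are dense. Below, $\rho>0$ is small, and implied constants do not depend on $\rho$.

Let $Z$ be a maximal $\rho$-separated subset of $2B_H$. Choose independent random radii $\rho_z$, $z\in Z$, uniformly distributed in $[\rho,2\rho]$. Let $\Sigma$ be the union of the spheres in $H$ with centres $z$ and radii $\rho_z$. For $q\in H$ and $\beta\in(0,1)$, let $\mathcal E_q$ be the event that
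$$\big|\|q-z\|-\rho_z\big|\le\beta\rho\quad\text{for some }z\in Z.$$
Only the boundedly many centres within $3\rho$ of $q$ are relevant. We can therefore fix $\beta=\beta(m)$ so that $\mathbb P(\mathcal E_q)\le1/2$ for all $q$. Events at points with mutual distances greater than $6\rho$ are independent.

Put $\eta=\beta\gamma\rho/4$ and
$$\Lambda=\{w\in\eta\mathbb Z^m:\|\pi w\|\le2,\ |\Phi_h(w)|\le2\eta\}.$$
For an additive set $W$, the trace $W\cap\Lambda$ is determined by the signs of $O(\rho^{-m})$ fixed linear forms in $O(\rho^{-1})$ variables. These variables are the values of the $\theta_i$ on the grid, with $-\infty$ replaced by a very negative number. The traces thus form a class of Vapnik–Chervonenkis dimension $O(\rho^{-1})$. By Sauer's lemma [11], there are at most $\exp(O(\rho^{-1}\log\rho^{-1}))$ of them.

Call a trace *large* if it contains at least $\rho^{-3/2}$ points whose projections have mutual distances greater than $6\rho$. For a fixed large trace, the probability that $\mathcal E_{\pi w}$ occurs at all its points $w$ is at most $2^{-\rho^{-3/2}}$. For small $\rho$, a union bound lets us choose the radii so that this happens for no large trace.

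The function
$$h_\Sigma=h+\gamma\min\{\operatorname{dist}(\cdot,\Sigma),\rho\}$$
belongs to $\mathcal L$ and is within $\rho$ of $h$. Suppose that some $g\in\mathcal B_j$ satisfies $|g-h_\Sigma|<\eta$ on $2B_H$, and let $W$ and $i$ be as in the definition of $\mathcal B_j$. For $w\in W\cap\Lambda$,
$$0\le\Phi_g(w)\le3\eta-\gamma\min\{\operatorname{dist}(\pi w,\Sigma),\rho\}.$$
So $\mathcal E_{\pi w}$ occurs at every point of this trace. We obtain a contradiction by showing that the trace is large.

For some constant $c>0$, we can select $c/\rho$ of the levels $r$, mutually $40\rho$ apart. On each corresponding continuum we can select $c/\rho$ points, mutually $40\rho$ apart. The projections of all these points are mutually $20\rho$ apart.

Each projection lies inside one of the spheres, and the projected continuum must cross that sphere. Moving each projection by at most $3\rho$, we obtain $c^2\rho^{-2}$ points $t\in\overline W\cap G_g^1$ with $\pi t\in\Sigma$. For each of them, take $w\in\eta\mathbb Z^m$ with $t<w\le t+\eta\mathbf 1$. Then $w\in W$, and $w\in\Lambda$ because $|\Phi_h(t)|<\eta$. The points $\pi w$ are still more than $6\rho$ apart, so the trace is large for small $\rho$.

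Thus a neighbourhood of $h_\Sigma$ misses $\mathcal B_j$. ■

From now on we fix such a function $h$, and write $\Phi=\Phi_h$ and $G=G_h^1$. For $s^1,\dots,s^m\in\mathbb R^m$, put
$$[s^1,\dots,s^m]=(s^1_1,s^2_2,\dots,s^m_m).$$

### 4.2 Rigidity of two-dimensional subsets

The next lemma shows that a suitable part of every two-dimensional subset of $G$ has only constant additive supports. We have to cut off certain extreme points first, because a support may jump there.

**Lemma 4.2** *Let $F\subseteq G$ be compact with $\dim F\ge2$. There is a compact set $M\subseteq F$, with more than one point, that has the following property. Let $\Gamma\subseteq M\times H$ be compact and project onto $M$. Suppose that*
$$\sum_iu_i^i\le0\quad\text{whenever }(s^i,u^i)\in\Gamma\text{ for all }i\text{ and }\Phi([s^1,\dots,s^m])<0.\tag{3}$$
*Then the projection of $\Gamma$ on $H$ is a single point.*

**Proof.** By (D2), we may assume that $F$ is a Cantor manifold of dimension at least $2$. Let $[a_i,b_i]$ be the range of $t_i$ on $F$, and put $I=\{i:a_i<b_i\}$. By (2), $\Phi(a)<0$.

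For $i\in I$, let $v^i=a+(b_i-a_i)e_i$. Every $t\in F$ with $t_i=b_i$ satisfies $t\ge v^i$. So either $\Phi(v^i)<0$, or $v^i$ is the only such point. Let $I_0$ be the set of indices of the second kind.

Choose $c=a+\delta\sum_{i\in I}e_i$, with $\delta>0$ so small that $c_i<b_i$ for $i\in I$ and
$$\Phi(c)<0,\qquad \Phi\big(c+(b_i-c_i)e_i\big)<0\quad(i\in I\setminus I_0).\tag{4}$$
For $i\in I_0$, choose $r_i\in(c_i,b_i)$ such that every $t\in F$ with $t_i\ge r_i$ satisfies $t_j<c_j$ for all $j\in I\setminus\{i\}$. For the other indices, put $r_i=b_i$. Define
$$M=\{t\in F:t_i\le r_i\text{ for all }i\}.$$
The choice of the $r_i$ gives
$$\{t\in F:c_i\le t_i\le r_i\}\subseteq M\qquad(i\in I).\tag{5}$$
In particular, $M$ has more than one point and has nonempty interior in $F$.

Given $\Gamma$, put
$$\theta_i(r)=\max\{u_i:(t,u)\in\Gamma,\ t_i\le r\},\qquad\max\emptyset=-\infty.$$
Each $\theta_i$ is nondecreasing, right-continuous and finite at $c_i$. From (2), (3) and $u\in H$ we obtain
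$$\sum_i\theta_i(y_i)\le0\quad\text{if }\Phi(y)<0,\qquad\quad \sum_i\theta_i(t_i)\ge0\quad\text{if }t\in M.\tag{6}$$

Fix $i\in I$. Call $r\in(c_i,r_i]$ *heavy* if the boundary in $F$ of $\{t\in F:t_i<r\}$ contains a continuum $E$. Every such $r<b_i$ is heavy. If $r_i=b_i$, it too is heavy unless $\{t\in F:t_i=b_i\}$ is nowhere dense in $F$.

Let $r$ be heavy. By (5), each $t\in E$ lies in $M$ and is a limit of points of $M$ whose $i$-th coordinate is smaller than $r$. By (6) and upper semicontinuity of the $\theta_j$,
$$\theta_i(r-)+\sum_{j\ne i}\theta_j(t_j)\ge0.$$
Choose a coordinate $j$ that is not constant on $E$. By (2), $\Phi(t+\epsilon e_i-5m\epsilon e_j)<0$ for $\epsilon>0$. Hence (6) gives
$$\theta_i(r+\epsilon)-\theta_i(r-)\le\theta_j(t_j)-\theta_j(t_j-5m\epsilon)\qquad(t\in E).$$
Integrate this over a compact interval interior to the range of $t_j$ on $E$. We obtain
$$\theta_i(r+\epsilon)-\theta_i(r-)=O(\epsilon)\qquad(\epsilon\downarrow0).$$
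Thus $\theta_i$ is continuous at every heavy point, and its upper right derivative there is finite. The singular part of a continuous monotone function is carried by the set where its derivative is infinite. Therefore $\theta_i$ is absolutely continuous on $(c_i,r_i)$.

Let $W$ be the additive set defined by the $\theta_i$. By (6), $\Phi\ge0$ on $W$. If $r\in(c_i,r_i)$ and $\theta_i'(r)>0$, then $t+\epsilon e_i\in W$ for all $t\in E$ and $\epsilon>0$. So $E\subseteq\overline W$. Lemma 4.1 now shows that $\theta_i'=0$ almost everywhere on $(c_i,r_i)$. Hence $\theta_i$ is constant on $[c_i,r_i)$.

It remains to exclude a jump at $r_i$. A jump can occur only if $i\in I\setminus I_0$ and $\{t\in F:t_i=b_i\}$ is nowhere dense. Some point of $M$ avoids all these nowhere dense sets. Applying (6) at that point gives $\sum_j\theta_j(c_j)\ge0$. But (4) and (6) give
$$\sum_j\theta_j(c_j)+\big(\theta_i(b_i)-\theta_i(c_i)\big)\le0\qquad(i\in I\setminus I_0).$$
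So there are no jumps.

Consequently, every $(t,u)\in\Gamma$ satisfies $u_i\le\theta_i(c_i)$ for all $i$. Since $\sum_i u_i=0$ and $\sum_i\theta_i(c_i)\le0$, equality holds for all $i$. ■

We deduce a statement about approximate supports that depend on $m-3$ parameters.

**Proposition 4.3** *There is $\epsilon>0$ for which no continuous map $(u,\zeta):G\to H\times\mathbb R^{m-3}$ satisfies*
$$\sum_iu_i(s^i)<\epsilon\max_{i,l}\|u(s^i)-u(s^l)\|\tag{7}$$
*for all $s^1,\dots,s^m\in G$ with $\zeta(s^1)=\dots=\zeta(s^m)$ and $\Phi([s^1,\dots,s^m])<-\epsilon$.*

**Proof.** Suppose that such maps $(u^j,\zeta^j)$ exist for a sequence $\epsilon_j\to0$. A *limit fibre* is a Hausdorff limit of nonempty fibres of the maps $\zeta^j$ along a subsequence. We first prove that some limit fibre has dimension at least $2$.

Assume the contrary, and put $k=m-3$. Let $D\subseteq[0,1]$ be the Cantor set. Choose a continuous surjection $d\mapsto F_d$ from $D$ onto the compact metric space of nonempty compact subsets of $G$. Consider the compact set
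$$J=\Big\{(\tau_p,\tau_pd_p)_{p=0}^k:\tau_p\ge0,\ \sum_p\tau_p=1,\ d_p\in D\Big\}.$$
It maps to the $k$-simplex with zero-dimensional fibres, so $\dim J\le k$ by (D1).

For each $j$, take a barycentric subdivision of a triangulation of $\mathbb R^k$. Its vertices have colours $0,\dots,k$, with one vertex of each colour in every $k$-simplex. If the triangulation is fine enough, the preimage under $\zeta^j$ of the open star of each vertex $v$ lies within $1/j$ of some nonempty fibre of $\zeta^j$. Write that fibre as $F_{d(v)}$.

If $\zeta^j(t)=\sum_p\tau_pv_p$ in barycentric coordinates, where $v_p$ has colour $p$, put
$$\xi_j(t)=(\tau_p,\tau_pd(v_p))_{p=0}^k.$$
This defines a continuous map $\xi_j:G\to J$. Let $X\subseteq G\times J$ be the compact set of all cluster points of sequences $(t_j,\xi_j(t_j))$.

Consider a point of $J$ in the projection of $X$, and choose $p$ with $\tau_p>0$. Then $F_{d_p}$ is a limit fibre, and it contains the fibre of $X$ over that point. By (D1), $\dim X\le k+1=m-2$.

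Thus $X$ is covered by arbitrarily small open subsets of $G\times J$ with multiplicity at most $m-1$. Such a family also covers the graph of $\xi_j$ for large $j$. Pulling it back gives arbitrarily fine open covers of $G$ with multiplicity at most $m-1$. This is impossible, because $G$ is homeomorphic to a ball of dimension $m-1$.

We may therefore assume that fibres $F_j$ of $\zeta^j$ converge to a set $F$ with $\dim F\ge2$. Let $M$ be given by Lemma 4.2, and choose compact sets $M_j\subseteq F_j$ converging to $M$.

Since $M$ has more than one point, it contains points $s^1,\dots,s^m$ with $\Phi([s^1,\dots,s^m])<0$. The strict inequality (7) then shows that $u^j$ is not constant on $M_j$ for large $j$. Condition (7) is unchanged by translations in $H$ and by positive scalings. So we may assume that $u^j(M_j)$ contains $0$ and has diameter $1$.

A subsequence of the graphs of $u^j|_{M_j}$ converges to a compact set $\Gamma\subseteq M\times H$. This set projects onto $M$ and satisfies (3), and its projection on $H$ has diameter $1$. This contradicts Lemma 4.2. ■

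### 4.3 Rich frontiers

We now pass from approximate additive supports to quasiconvex problems.

**Definition 4.4** A set $A$ *contains an $\epsilon$-copy* if there are $y_0\in\mathbb R^m$ and $\varrho>0$ such that every point of $G_h^3$ is at distance less than $\epsilon$ from $(A-y_0)/\varrho$. A nonempty set is *rich* if each of its nonempty relatively open subsets contains an $\epsilon$-copy for every $\epsilon>0$.

**Theorem 4.5** *Every locally compact rich antichain $A$ satisfies $\kappa(A)\ge2m-3$.*

**Proof.** Let $A\subseteq\operatorname{Min}(S,f)$, where $(S,f)$ is continuous and quasiconvex and $S\subseteq\mathbb R^n$. Passing to the affine hull, we may assume that $\operatorname{int}S\ne\emptyset$.

Call $t\in A$ *surrounded* if, for every $j$, there is $t'\in A$ with $t'_i<t_i$ for all $i\ne j$. The surrounded points form a relatively open set $A^\circ$. In $G$, the point above $0$ is surrounded by the points above $e_j-\mathbf 1/m$. Richness therefore implies that $A^\circ$ is nonempty.

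For $t\in A^\circ$, consider the open convex sets
$$U_i^t=\{x\in\operatorname{int}S:f_i(x)<t_i\}.$$
Their intersection is empty, but for every $j$ there is a point $z^j\in\bigcap_{i\ne j}U_i^t$. Separate their product from the diagonal of $(\mathbb R^n)^m$. This gives affine functions $\phi_i^t$, not all zero, with
$$\sum_i\phi_i^t=0,\qquad\phi_i^t\le0\ \text{ on }U_i^t.$$
Each nonzero $\phi_i^t$ is negative on $U_i^t$. If $\phi_j^t=0$, the sum would be negative at $z^j$. So all the $\phi_i^t$ are nonzero.

The linear part $\nu^t:\mathbb R^n\to H$ of $\phi^t$ is onto. Otherwise, $\sum_i\alpha_i\phi_i^t$ would be a constant $\beta$ for some numbers $\alpha_i$ that are not all equal. For every $j$ we would have
$$\beta=\sum_i(\alpha_i-\alpha_j)\phi_i^t(z^j).$$
This is positive when $\alpha_j$ is maximal and negative when $\alpha_j$ is minimal, a contradiction.

Suppose now that $n\le2m-4$, and let $\epsilon$ be given by Proposition 4.3. For each linear surjection $\nu:\mathbb R^n\to H$, choose a linear right inverse $\iota_\nu$. Countably many of the open sets
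$$\{\nu':\|\nu'\iota_\nu-\operatorname{id}_H\|<\epsilon/m\}$$
cover all the surjections. By Baire's theorem, there is $\nu$, with right inverse $\iota=\iota_\nu$, such that
$$D=\{t\in A^\circ:\|\nu^t\iota-\operatorname{id}_H\|<\epsilon/m\}$$
is dense in some nonempty relatively open subset of $A$. Hence $D$ contains an $\epsilon/2$-copy. After translating and rescaling $f$, we may assume that every point of $G_h^3$ is at distance less than $\epsilon/2$ from $D$.

For each $s\in G$, there is then a point $x\in\operatorname{int}S$ with $f(x)<s+(\epsilon/2)\mathbf 1$. The same $x$ works for all nearby $s$. By quasiconvexity and a partition of unity, there is a continuous map $x:G\to\operatorname{int}S$ with
$$f(x(s))<s+(\epsilon/2)\mathbf 1.$$
Write $x(s)=\iota u(s)+\zeta(s)$, where $u(s)=\nu x(s)$ and $\zeta(s)\in\ker\nu$. Since $\dim\ker\nu\le m-3$, we may regard $\zeta$ as a map into $\mathbb R^{m-3}$.

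Let $s^1,\dots,s^m\in G$ have the same value of $\zeta$, and suppose that $c=[s^1,\dots,s^m]$ satisfies $\Phi(c)<-\epsilon$. We have $\|\pi c\|\le2(1+\lambda)\le3$, so $c-\Phi(c)\mathbf 1\in G_h^3$. Hence there is $t\in D$ with $t>c+(\epsilon/2)\mathbf 1$. Then $x(s^i)\in U_i^t$ for all $i$, and
$$\begin{aligned}
0>\sum_i\phi_i^t(x(s^i))&=\sum_i\nu_i^t\iota\big(u(s^i)-u(s^1)\big)\\
&\ge\sum_iu_i(s^i)-\epsilon\max_i\|u(s^i)-u(s^1)\|.
\end{aligned}$$
Thus $(u,\zeta)$ satisfies (7), contrary to Proposition 4.3. ■

## 5 Typical frontiers

We can now prove the main result. Spaces of continuous functions on compact sets carry the uniform norm.

**Theorem 5.1** *Let $m\ge3$, and let $T$ be a nonempty compact metric space without isolated points. For every $g$ in a residual subset of $C(T,\mathbb R^m)$, the problem $(T,g)$ is B-well-posed and its frontier $A$ is compact, with*
$$\kappa(A)=2m-3.$$
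*The quasiconvex problem in $2m-3$ variables can be chosen with a compact feasible set and DH-well-posed at the preimage of every point of $A$. Every finite subset $A'$ of $A$ satisfies $\kappa(A')\le m-1$.*

**Proof.** By Theorems 3.4 and 4.5 and Example 3.2, it suffices to show that the frontier is generically compact, split and rich.

Fix $j\ge1$, $g\in C(T,\mathbb R^m)$ and $\delta>0$. Choose finitely many points $p\in g(T)-\delta\mathbf 1$ such that the sets $p+\operatorname{int}K$ cover $g(T)$. Perturb them slightly so that no two share a coordinate, and discard the nonminimal ones.

Replace each remaining point by a very small finite cluster nearby, of diameter less than $1/j$, which contains a $1/j$-copy. For the clusters, use slight perturbations of homothetic images of a finite subset of $G_h^3$. We obtain a finite antichain $P$ with no shared coordinates and with $g(T)\subseteq P+\operatorname{int}K$. For each $p\in P$, the inequalities
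$$p<g(\tau)<p+2\delta\mathbf 1$$
hold on a nonempty open subset of $T$.

Since $T$ has no isolated points, we can shrink these open sets to be disjoint. Take continuous functions $b_p:T\to[0,1]$ supported in them and attaining the value $1$. Put
$$g'=g+\sum_{p\in P}b_p\,(p-g).$$
Then $\|g'-g\|\le2\delta$ and
$$P\subseteq g'(T)\subseteq P\cup(P+\operatorname{int}K).$$
Call $y\in g'(T)$ *weakly minimal* if no point of $g'(T)$ is strictly below it. The weakly minimal points of $g'(T)$ are exactly the points of $P$.

Surround the points of $P$ by closed cubes of diameter less than $1/j$, with disjoint projections on every axis. Make the cubes so small that any choice of one point from each cube of a cluster still contains a $1/j$-copy.

The compact set of weakly minimal points depends upper semicontinuously on the objective. So, for all $g''$ in an open neighbourhood of $g'$, it lies in the union of the cubes, and $g''(T)$ meets every cube. Each cube then contains a minimal point. Indeed, every point of $g''(T)$ dominates a minimal point, and points in different cubes are incomparable.

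Let $\mathcal O_j$ be the union of all these neighbourhoods, as $g$ and $\delta$ vary. It is open and dense. For an objective in $\bigcap_j\mathcal O_j$, any two distinct weakly minimal points lie in different cubes for large $j$, so they are incomparable. Hence all weakly minimal points are minimal, and the frontier is compact. The cubes show that it is split, and the clusters show that it is rich. ■

The lower bound also holds for connected surfaces that are the whole frontier of a well-posed quasiconvex problem. Let $\mathcal L_0=\{g\in\mathcal L:g(0)=-1\}$, and put $A_g=G_g\cap(-K)$.

**Theorem 5.2** *There is an absolute constant $N$ such that, for every $m\ge3$ and $g\in\mathcal L_0$, the surface $A_g$ is the frontier of a B-well-posed quasiconvex problem in $N(m-1)$ variables. For $g$ in a residual subset of $\mathcal L_0$, it is not contained in the frontier of any continuous quasiconvex problem in fewer than $2m-3$ variables.*

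**Proof.** By (2), $A_g$ is compact and complete. For $s,t\in G_g$,
$$\Big|\sum_i(s_i-t_i)\Big|\le2m\lambda\|s-t\|\le\frac12\sum_i|s_i-t_i|.$$
So the trade-offs are bounded by $3$, and the first assertion follows from Theorem 3.5.

For the second, let $\mathcal O_j$ be the interior of the set of $g\in\mathcal L_0$ for which the part of $G_g$ above $q+j^{-1}B_H$ contains a $1/j$-copy for every $q\in jB_H$. We show that $\mathcal O_j$ is dense.

Take $g\in\mathcal L_0$ with Lipschitz constant less than $\lambda$, and a fine finite net $Z\ni0$ in a large ball of $H$. Define
$$g'(z+\varrho q)=g(z)+\varrho\big(h(q)-h(0)\big)\qquad(z\in Z,\ q\in3B_H).$$
For small $\varrho$, this is $\lambda$-Lipschitz on its domain, so it extends to an element of $\mathcal L_0$. The extension agrees with $g$ on $Z$ and is therefore as close to $g$ as we wish. Its graph contains a homothetic image of $G_h^3$ above a small ball around each $z\in Z$. Hence it belongs to $\mathcal O_j$.

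For $g\in\bigcap_j\mathcal O_j$, the graph $G_g$ is rich. So is its nonempty relatively open subset $G_g\cap(-\operatorname{int}K)$, which is contained in $A_g$. Theorem 4.5 completes the proof. ■

**Remark 5.3** In Theorem 5.1, the given frontier is contained in that of the quasiconvex problem; we do not assert equality. In Theorem 5.2 the two frontiers coincide, but the worst-case number of variables is determined only up to an absolute factor. We do not know whether $2m-3$ variables suffice for those surfaces.
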